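\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\SLeq}{\ensuremath{SL^{\lambda}_{=}}\xspace}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\hypo}{\mathcal{H}}
\newcommand{\Vals}{\mathit{Vals}}
\newcommand{\Ran}{\mathit{Ran}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\fresh}{\mathit{fresh}}
\newcommand{\unmapped}{\mathit{unmapped}}
\newcommand{\st}[1]{\langle #1\rangle}
\newcommand{\z}{\mathbf{z}}
\newcommand{\acta}{\mathsf{a}}
\newcommand{\actb}{\mathsf{b}}
\newcommand{\actc}{\mathsf{c}}
\newcommand{\bpar}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\ipar}[1]{\smallskip\noindent\textit{#1}}

\begin{document}

\title{A Short Correctness Proof for Register Automata Learning
with Restricted Suffixes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Correctness Proof for Register Automata Learning}
\institute{}
\maketitle

\begin{abstract}
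Active automata learning can infer register automata, which store and compare
data values, from tests. The \SLeq algorithm of Fiter\u{a}u-Bro\c{s}tean,
Jonsson, Sagonas, and T{\aa}quist saves tests by restricting the data values in
its suffixes. Its correctness theorem says that every data language of finite
index is learned, with finitely many queries, as an automaton with the fewest
locations. We show that this statement needs two corrections. As printed, the
algorithm can run forever on a language of index four, and its output need not
be minimal among all register automata. We then amend the algorithm and give a
short, self-contained proof that it learns every language of finite index~$n$
with at most $n$ locations. This is the least number possible for complete
deterministic automata whose registers hold distinct values. The proof works
with renamed copies of concrete words and needs no symbolic decision trees.
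\end{abstract}

\section{Introduction}

\emph{Active Automata Learning} (AAL)~\cite{Angluin,RS} builds a model of a
black-box component from two kinds of queries. A \emph{membership query} (MQ)
asks whether a word is accepted. An \emph{equivalence query} (EQ) submits a
hypothesis, which is either confirmed or refuted by a counterexample. When the
behavior of the component depends on data, such as session identifiers, a
suitable class of models is that of \emph{Register Automata} (RA).

The \SLeq algorithm of Fiter\u{a}u-Bro\c{s}tean et al.~\cite{Source} learns RAs
using a classification tree and \emph{restricted suffixes}. Theorem~1 of their
paper states that, for every data language of finite index, the algorithm infers
an RA with a minimal number of locations after finitely many MQs and EQs. The
proof has five lemmata. The hardest one follows a counterexample through a
sequence of symbolic decision trees (SDTs), composing register maps and
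valuations along the way.

This paper gives a simpler proof, but of a corrected theorem, because the
statement in~\cite{Source} is false when read literally. The printed algorithm
does not always terminate (Proposition~\ref{prop:loop}), and for some languages
none of its hypotheses is a minimal acceptor among all RAs
(Proposition~\ref{prop:min}). We therefore amend the algorithm in four stated
ways. We measure minimality against the number of equivalence classes of the
language, as the proof in~\cite{Source} also does. No further assumption is made
about the language or about the counterexamples.

After an informal overview (Section~\ref{sec:ideas}) and definitions
(Section~\ref{sec:concepts}), we give the amended algorithm in full
(Section~\ref{sec:algorithm}) and state the results
(Section~\ref{sec:correctness}). The proof (Appendix~\ref{app:proof}) has three
lemmata and relies on no outside result. It also shows that the refinement loop
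between two EQs terminates, a point that the proof in~\cite{Source} does not
treat.

\bpar{Related Work.}
Closedness and consistency go back to Angluin~\cite{Angluin}, and classification
trees to Kearns and Vazirani~\cite{KV}. Rivest and Schapire~\cite{RS} analyze a
counterexample by exchanging its prefixes for known ones. Our progress lemma,
like that of~\cite{Source}, has this shape. \SLeq extends
$SL^{\lambda}$~\cite{SLlambda}, which combines the lazy refinement of
$L^{\lambda}$~\cite{Llambda} with the tree queries of $SL^{*}$~\cite{SLstar}.
(We have not seen the journal version of~\cite{SLlambda} that is cited
in~\cite{Source}.) Substituting an old value for a fresh one in order to compare
two branches is the specialization idea of~\cite{SLstar}.

The proof closest to ours is that of Moerman et al.~\cite{Nominal} for learning
nominal automata~\cite{BKL}; see also Fujinami~\cite{Fujinami}. From them we
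take two ideas: closing the set of prefixes under renaming, and measuring
progress by classes, stored values, and symmetries. Their algorithm fills a
whole observation table and inserts all prefixes of a counterexample, so its
proof does not cover restricted suffixes or the counterexample analysis of \SLeq.

The minimal automata with which we compare are essentially those of Benedikt,
Ley, and Puppis~\cite{BLP}. It is known that relaxing their conditions on
registers can give smaller automata~\cite{Succinct,LTY}, and
Proposition~\ref{prop:min} is an instance of this effect.

\section{Main Ideas}\label{sec:ideas}

Our running example has a single action $\acta$, and we abbreviate
$\acta(0)\acta(1)\acta(2)$ by $012$. The language $\Lang_2$ consists of the words
of length at least two whose second value occurs at least twice. Thus $00$ and
$0121$ are accepted, while $010$ and $0122$ are not.

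If we look one symbol ahead, the prefixes $0$ and $10$ behave alike: both accept
$0$ and reject everything else. A learner therefore puts them in one location,
with a register $x$ holding~$0$. Their extensions $02$ and $102$ belong to this
location too, but $x$ holds $2$ after the first and $0$ after the second. The
location consistency rule of~\cite{Source} compares only the locations of
extensions, so it never notices the difference. The remedy is to compare
\emph{states}, that is, locations together with register contents. The suffix
$\acta(p_1|\fresh(p_1))\,\acta(p_2|p_2=x)$ is then added, and it separates $0$
from~$10$.

This remedy also shortens the proof. Let us count every renamed copy of a prefix
as a prefix. We can then use Angluin's condition unchanged:
\begin{quote}
short prefixes in the same state, extended by the same symbol, are again in the
same state.
\end{quote}
Register closedness, location consistency, register consistency, and transition
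consistency for values outside the registers all become instances of this one
condition.

The remaining difficulty is that a run of a hypothesis may put one value into
two registers, whereas the registers of a prefix always hold distinct values.
Such a state corresponds to no prefix. The proof in~\cite{Source} responds by
evaluating SDTs under non-injective valuations. We change the counterexample
instead. When it repeats a value for which no extension is stored, we read a new
value in its place and remember which value it stands for. The run of the
modified word takes the same transitions and visits only states of prefixes.

\section{Main Concepts}\label{sec:concepts}

Fix a finite set $\Sigma$ of actions and an infinite set $\mathcal D$ of data
values. A \emph{word} is a finite sequence of symbols $\alpha(d)$ with
$\alpha\in\Sigma$ and $d\in\mathcal D$, and $\Vals(u)$ is the set of values
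in~$u$. A \emph{copy} of $u$ is its image under a permutation of $\mathcal D$. A
\emph{data language} is a map $\Lang$ from words to $\{+,-\}$ that gives all
copies of a word the same result. We write $v[f:=d]$ for the result of replacing
the value $f$ by $d$ throughout a word or valuation~$v$.

\bpar{Register Automata.}
An RA has finitely many locations, each with a label in $\{+,-\}$ and a finite
set of registers. The initial location has no registers. A transition from $l$
to $l'$ carries an action, a guard, and an assignment. The guard is either $p=x$
or an \emph{else-guard} $\bigwedge_{x\in G}p\neq x$, where $p$ is the input value
and the registers are those of~$l$. The assignment gives each register of $l'$
the value of $p$ or of a register of~$l$. A \emph{state} $\st{l,\mu}$ is a
location with a valuation of its registers. A \emph{step} on $\alpha(d)$ takes an
$\alpha$-transition whose guard holds for $p=d$ and performs its assignment. A
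word is accepted if some run over it from the initial state ends in a location
labeled~$+$.

An RA is \emph{complete} if every word has a run, and \emph{deterministic} if no
word has two. It is \emph{non-repeating} if all reachable valuations are
injective. As in~\cite{Source}, a rejecting sink counts as a location.

\bpar{Restricted Suffixes.}
A \emph{restricted suffix} over a set $X$ of registers is an expression
$\z=\alpha_1(p_1|\phi_1)\cdots\alpha_m(p_m|\phi_m)$. Each $\phi_j$ is a
disjunction of conditions of the following forms:
\begin{itemize}
\item $p_j=x$ with $x\in X$, or $p_j=p_k$ with $k<j$;
\item $\unmapped(p_j)$: the value differs from all registers and earlier
parameters;
\item $\fresh(p_j)$: the value differs from all values of the prefix and all
earlier parameters.
\end{itemize}
Given a prefix $u$ and an injective $\rho:X\to\Vals(u)$, a \emph{test of $\z$
after $u$} is an instance $v$ of $\z$ that satisfies the restrictions. Its
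\emph{outcome} is $\Lang(uv)$. There are finitely many tests up to renaming of
values outside $u$, so finitely many MQs give all outcomes.

The values in $\Vals(u)\setminus\Ran(\rho)$ are \emph{spare}. To \emph{refresh} a
spare value in a test $v$ is to replace it, throughout $v$, by a value that does
not occur in~$uv$. The result is again a test. A spare value is \emph{revealed}
if refreshing it changes the outcome of some test. Revealed values play the role
of the new memorable parameters of an SDT.

\bpar{Equivalence.}
Write $u\equiv u'$ if $\Lang(uv)=\Lang(u'v)$ for all words~$v$. Call $u$ and $u'$
\emph{equivalent} if $u\equiv u''$ for some copy $u''$ of~$u'$.

\begin{definition}
The \emph{index} of $\Lang$ is the number of classes of equivalent words.
\end{definition}

In~\cite{Source}, two words are equivalent if their SDTs for all restricted
suffixes agree up to a bijection between memorable values. This includes the
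suffixes that allow every instance, so a permutation extending the bijection
maps the accepted continuations of one word onto those of the other. Hence our
index is at most the number of classes in~\cite{Source}, and every language of
finite index there has finite index here.

\section{The Amended \SLeq Learning Algorithm}\label{sec:algorithm}

We describe the algorithm in terms of test outcomes, which are what an SDT
summarizes. It departs from~\cite{Source} in four ways.
\begin{description}
\item[(A1)] Consistency compares states and not only leaves. The new suffix is
built from any test in the tree that separates the two extensions. This replaces
the separate suffix constructions of~\cite{Source}.
\item[(A2)] If the registers of a node can be matched with a prefix in several
ways, all of them are considered. Sifting prefers the oldest matching child.
\item[(A3)] When an extension by an old value $d$ is compared with the extension
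by a fresh value $f$, we substitute $d$ for~$f$. A guard on a known register is
recorded directly.
\item[(A4)] An $\unmapped$ parameter differs from earlier parameters, as defined
above. Equality with them can be allowed by further disjuncts.
\end{description}
The comparison of states in (A1) addresses the failure described in
Section~\ref{sec:ideas}. Our proof uses the other changes, but we do not claim
that each is unavoidable.

\subsection{Data Structures}

The algorithm keeps a set $U$ of \emph{prefixes} and a subset $S_p$ of
\emph{short prefixes}. Every prefix other than $\epsilon$ extends a short prefix
by one symbol. \emph{We regard both sets as closed under taking copies.} Only one
copy of each word is stored or counted, which suffices because the notions below
commute with permutations of~$\mathcal D$.

The prefixes lie in the leaves of a \emph{classification tree} $CT$. Each node
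$N$ has a set $X_N$ of registers that includes those of its parent, a
representative prefix $r_N$, and an injective valuation
$\rho_N:X_N\to\Vals(r_N)$. It also has a set $G(N,\alpha)\subseteq X_N$ of
\emph{guarded} registers for each action~$\alpha$. An inner node carries a
restricted suffix $\z_N$ over~$X_N$. The root has no registers, and its
representative and suffix are~$\epsilon$.

For an injective $\rho:X_N\to\mathcal D$, the \emph{prediction} of $\st{N,\rho}$
for a word $v$ is $\Lang(\pi(r_N)\,v)$. Here $\pi$ is a permutation with
$\pi\circ\rho_N=\rho$ that sends the other values of $r_N$ outside $\Vals(v)$.
The choice of $\pi$ does not matter.

\begin{definition}
Every word \emph{matches} the root under the empty valuation. Let $M$ be a child
of $N$, and let $\rho:X_M\to\mathcal D$ be injective with restriction $\rho_0$
to~$X_N$. A word $t$ \emph{matches} $\st{M,\rho}$ if it matches $\st{N,\rho_0}$
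and, for the tests of $\z_N$ after $t$ under $\rho_0$,
\begin{description}
\item[(M1)] every value in $\rho(X_M\setminus X_N)$ is revealed, and
\item[(M2)] every test has the outcome that $\st{M,\rho}$ predicts.
\end{description}
A prefix \emph{fits} the state $\st{N,\rho}$ if it lies in the leaf $N$ and
matches $\st{N,\rho}$.
\end{definition}
Note that if $t$ matches $\st{N,\rho}$, then $\rho$ is injective and
$\Ran(\rho)\subseteq\Vals(t)$.

To \emph{sift} a word $t$, move it down the tree to a leaf, always choosing the
oldest child that it matches under some valuation. If it matches no child of an
inner node $N$, put it in a new leaf $M$ below $N$, with $r_M=t$. To obtain
$\rho_M$, take a valuation under which $t$ matches $N$ and add one register for
each revealed value. Then $t$ matches $\st{M,\rho_M}$, since refreshing the
unrevealed spare values one at a time changes no outcome.

The guarded registers of the new leaf may be chosen freely, subject to
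$G(N,\alpha)\subseteq G(M,\alpha)\subseteq X_M$. One choice, as
in~\cite{Source}, is to add the registers in the initial guards of the SDT.
Another is to guard all registers.

The operation $\mathit{Refine}(N,\z)$ turns the leaf $N$ into an inner node with
suffix $\z$ and sifts its prefixes onward. The operation $\mathit{Expand}(t)$
makes the prefix $t$ short. Its extensions are then supplied by transition
closedness.

\subsection{The Core Algorithm}\label{sec:core}

The algorithm starts with the root alone and with $U=S_p=\emptyset$, and
sifts~$\epsilon$. It then repairs violations of the four properties below, in any
order. When none is left, it submits a hypothesis in an EQ. It returns the
hypothesis if it is confirmed. Otherwise it analyzes the counterexample and
resumes the repairs.

\ipar{Location Closedness} requires a short prefix in every leaf. If a leaf has
none, one of its prefixes is expanded.

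\ipar{Transition Closedness} concerns a short prefix $u$ that fits $\st{N,\rho}$.
It requires $u\alpha(d)\in U$ whenever $d\notin\Vals(u)$ or
$d\in\rho(G(N,\alpha))$. A missing extension is added to $U$ and sifted.

\ipar{State Consistency} concerns short prefixes $u,u'$ that fit a common state
$\st{N,\rho}$. It requires that $u\alpha(d)$ and $u'\alpha(d)$ fit the same
states whenever both are in~$U$. If they do not, Lemma~\ref{lem:sep} provides a
test $v$ with $\Lang(u\alpha(d)v)\neq\Lang(u'\alpha(d)v)$. The algorithm calls
$\mathit{Refine}(N,\z)$ for any $\z$ over $X_N$ that, under $\rho$, has
$\alpha(d)v$ as a test after both $u$ and~$u'$.

Such a suffix can be read off from $\alpha(d)v$. A value $\rho(x)$ gives the
restriction $p_j=x$, and a repetition of another value gives $p_j=p_k$. Any
remaining value gives $\unmapped(p_j)$ if it occurs in $u$ or $u'$, and
$\fresh(p_j)$ otherwise.

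\ipar{Guard Consistency} concerns a short prefix $u$ that fits $\st{N,\rho}$, and
prefixes $u\alpha(d)$ and $u\alpha(f)$ in $U$, where $d=\rho(x)$ with
$x\notin G(N,\alpha)$, and $f\notin\Vals(u)$. It requires that if $u\alpha(f)$
fits $\st{M,\tau}$, then $u\alpha(d)$ fits $\st{M,\tau[f:=d]}$. If this fails,
$x$ is added to $G(N,\alpha)$. The algorithm may then also refine $N$, as is done
in~\cite{Source}.

\smallskip
Each property has finitely many instances up to renaming. The rules
of~\cite{Source} correspond to particular choices of $u'$ in state consistency.
A different short prefix gives location consistency, and $u$ with its register
values permuted gives register consistency. Renaming a spare value of $u$ gives
transition consistency if that value is $d$, and register closedness otherwise.
Guard consistency is the remaining case of transition consistency.

\subsection{Hypothesis Construction}\label{sec:hypo}

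Let $CT$ be closed and consistent, that is, let all four properties hold.

\begin{definition}[Hypothesis]
The locations of $\hypo$ are the leaves, and the leaf of $\epsilon$ is initial.
Leaf $N$ has registers $X_N$ and label $\Lang(r_N)$. Choose a short prefix $s$
that fits some $\st{N,\sigma}$. For each action $\alpha$ there is a transition
with guard $p=x$ for each $x\in G(N,\alpha)$, and one with the else-guard over
$G(N,\alpha)$. For each of these, let $c$ be $\sigma(x)$ or a value outside $s$,
respectively, and choose a state $\st{M,\tau}$ that $s\alpha(c)$ fits. The
transition leads to~$M$. It assigns $y:=x'$ if $\tau(y)=\sigma(x')$ for some
$x'\in X_N$, and $y:=p$ otherwise.
\end{definition}

This transition takes $\st{N,\sigma}$ to $\st{M,\tau}$ on $\alpha(c)$, because
$\Ran(\tau)\subseteq\Ran(\sigma)\cup\{c\}$. Indeed, if $\tau$ used another value
$e$, then replacing $e$ in $s$ by a new value would give a short prefix $s'$ that
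fits $\st{N,\sigma}$. The prefix $s'\alpha(c)$ does not contain $e$, so it cannot
fit $\st{M,\tau}$, contrary to state consistency.

Because the root has suffix $\epsilon$, every prefix $t$ lies in a leaf labeled
$\Lang(t)$. The hypothesis is complete. As in~\cite{Source}, a run may store one
value in two registers, in which case two guards may hold at once. Our proof
applies to every run, so it also covers any rule for breaking such ties.

\subsection{Counterexample Analysis}\label{sec:ce}

A counterexample $w=\alpha_1(d_1)\cdots\alpha_m(d_m)$ has a \emph{misclassifying
run} $\st{l_0,\mu_0},\ldots,\st{l_m,\mu_m}$, in which the label of $l_m$ is not
$\Lang(w)$. For $i=m,\ldots,1$, the analysis considers each short prefix $u$ and
each $\rho$ such that $u$ fits $\st{l_{i-1},\rho}$.

We say that $\rho(x)$ \emph{may stand for} $\mu_{i-1}(x)$. Any other value of $u$
may stand for $c$ if the number of occurrences of $c$ among $d_1,\ldots,d_{i-1}$
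exceeds the number of registers that hold $c$ in~$\mu_{i-1}$. In an extension
$t=u\alpha_i(d)$, the value $d$ may in addition stand for~$d_i$. Let $V(t)$
consist of the words $\alpha_{i+1}(c_{i+1})\cdots\alpha_m(c_m)$ in which each
$c_j$
\begin{itemize}
\item is a value of $t$ that may stand for $d_j$, or
\item occurs neither in $t$ nor earlier in the word, or
\item equals an earlier $c_k$ with $d_k=d_j$.
\end{itemize}
These notions correspond to \textit{potmatch} and \textit{potsuff}
of~\cite{Source}. The analysis makes two checks and stops at the first success.
Both checks are finite up to renaming.
\begin{description}
\item[New Transition.] Some $d\in\Vals(u)$ may stand for $d_i$, the word
$u\alpha_i(d)$ is not in $U$, and for $f\notin\Vals(u)$ there is a
$v\in V(u\alpha_i(f))$ with
\[\Lang(u\alpha_i(f)\,v)\neq\Lang(u\alpha_i(d)\,v[f:=d]).\]
Then $u\alpha_i(d)$ is added to $U$ and sifted.
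\item[New Location.] Some $t=u\alpha_i(d)\in U$ fits a state $q$ with location
$l_i$, and no short prefix $u'$ that fits $q$ satisfies
\begin{equation}\label{eq:agree}
\Lang(u'v)=\Lang(tv)\quad\text{for all $v\in V(t)$ that avoid }
\Vals(u')\setminus\Vals(t).
\end{equation}
Then $t$ is expanded.
\end{description}

\section{Correctness and Complexity}\label{sec:correctness}

We now state the corrected theorem, which is proved in Appendix~\ref{app:proof}.

\begin{theorem}[Correctness]\label{thm:main}
Let $\Lang$ have finite index~$n$. Every execution of the amended \SLeq algorithm
stops after finitely many MQs and at most $n+|\Sigma|\,n(n-1)/2$ EQs. It returns
an RA $\hypo$ that accepts $\Lang$ and has at most $n$ locations.

Every complete, deterministic, non-repeating RA for $\Lang$ has at least $n$
locations. If all registers are guarded, then $\hypo$ is itself such an RA, and
so has exactly $n$ locations.
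\end{theorem}

The next two propositions, proved in Appendix~\ref{app:examples}, explain why the
theorem differs from Theorem~1 of~\cite{Source}.

\begin{proposition}\label{prop:loop}
The algorithm printed in~\cite{Source} has a non-terminating execution on the
language $\Lang_2$, which has index four.
\end{proposition}

\begin{proposition}\label{prop:min}
Some language of finite index is accepted by a complete deterministic RA with
five locations, while every hypothesis that accepts it, in either version of the
algorithm, has at least six.
\end{proposition}

\section{Conclusion}

We have given a short correctness proof for an amended \SLeq algorithm, together
with examples showing that the printed theorem needs correction. Our results
concern the pseudocode of~\cite{Source}. We have not examined its implementation
in RALib, and they say nothing against the experiments reported there. It remains
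to determine (i)~how the amendments affect the number of tests in practice, and
(ii)~which of them can be weakened.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We establish three facts, each in its own lemma.
\begin{enumerate}
\item The tree tells two prefixes apart only if some test does.
\item The hypothesis follows every stored extension of a short prefix.
\item Every counterexample makes progress.
\end{enumerate}
The first holds whether or not $CT$ is closed and consistent.

\begin{lemma}\label{lem:sep}
If $t,t'\in U$ do not fit the same states, then $\Lang(tv)\neq\Lang(t'v)$ for a
test $v$, after $t$ or after $t'$, of some suffix in $CT$. In particular,
prefixes with $t\equiv t'$ fit the same states, and equivalent prefixes share a
leaf.
\end{lemma}

\begin{proof}
Suppose that there is no such test. We show by induction on the depth of $M$ that
if one of the two words, say $t$, matches $\st{M,\rho}$, then so does the other.
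The two words then choose the same child at every node, and hence fit the same
states.

The claim is trivial at the root. Let $M$ have parent $N$, which both words match
under the restriction of $\rho$, by induction. Only the restriction $\fresh$
refers to the prefix. Hence a test of $\z_N$ after one word becomes a test after
both once its values outside that word are renamed to avoid the other.

For (M1), let $e\in\rho(X_M\setminus X_N)$. It is revealed after $t$ by a test
$v$ and its refreshed version~$v'$. Rename them together as just described. Then
\[\Lang(t'v)=\Lang(tv)\neq\Lang(tv')=\Lang(t'v').\]
So $e$ occurs in $t'$, since otherwise $t'v'$ would be a copy of $t'v$, and $e$
is revealed after~$t'$.

For (M2), take a test $v$ after $t'$ and rename it into a test after both. As
$\Ran(\rho)\subseteq\Vals(t')$, this changes neither its outcome after $t'$ nor
its prediction. Now $\Lang(t'v)=\Lang(tv)$, which is the predicted outcome. \qed
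\end{proof}

There are finitely many candidates for $v$ up to renaming outside $t$ and $t'$,
so the algorithm can find one with finitely many MQs. We next relate steps of the
hypothesis to extensions of prefixes.

\begin{lemma}\label{lem:step}
Let $CT$ be closed and consistent, let the short prefix $u$ fit $\st{N,\rho}$,
and let $u\alpha(d)\in U$. Then $\hypo$ has exactly one step from $\st{N,\rho}$
on $\alpha(d)$, and $u\alpha(d)$ fits its target.
\end{lemma}

\begin{proof}
Since $\rho$ is injective, exactly one guard holds. Let $s$, $\sigma$, $c$, and
$\st{M,\tau}$ be the data that define its transition in Section~\ref{sec:hypo}.

Suppose first that the guard is an equality or that $d\notin\Ran(\rho)$. Then
some permutation $\pi$ has $\pi\circ\sigma=\rho$ and $\pi(c)=d$. The target of
the step is $\st{M,\pi\circ\tau}$, which $\pi(s)\alpha(d)$ fits. Both $\pi(s)$
and $u$ fit $\st{N,\rho}$, so $u\alpha(d)$ fits the target by state consistency.

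Otherwise $d=\rho(x)$ for some $x\notin G(N,\alpha)$. Take $f\notin\Vals(u)$. By
transition closedness and the first case, $u\alpha(f)$ fits the target
$\st{M,\tau'}$ of the step on $\alpha(f)$. The step on $\alpha(d)$ takes the same
transition, so its target is $\st{M,\tau'[f:=d]}$. By guard consistency,
$u\alpha(d)$ fits it. \qed
\end{proof}

We now follow a counterexample through the short prefixes.

\begin{lemma}\label{lem:progress}
Let $CT$ be closed and consistent. For every misclassifying run, one of the
checks of Section~\ref{sec:ce} succeeds.
\end{lemma}

\begin{proof}
Suppose that none does. We choose values $e_1,\ldots,e_m$ and maintain a finite
map $h$ on values. Initially $h$ is the identity on $\Vals(w)$. Step $i$ chooses
$e_i$ with $h(e_i)=d_i$, adding $e_i$ to the domain of $h$ if it is new. Let
$w_{>i}$ be $w$ without its first $i$ symbols. A \emph{lift} of $w_{>i}$ is a
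word over the current domain of $h$ that $h$ maps to~$w_{>i}$. After step $i$ we
will have a short prefix $u_i$ that fits a state $\st{l_i,\rho_i}$, such that
\begin{description}
\item[(a)] $\Ran(\rho_i)\subseteq\Vals(u_i)\cap\Dom(h)\subseteq
\{e_1,\ldots,e_i\}$ and $h\circ\rho_i=\mu_i$;
\item[(b)] $\Lang(u_iv)=\Lang(w)$ for every lift $v$ of $w_{>i}$.
\end{description}
For $i=0$ take $u_0=\epsilon$, which is the first prefix to be expanded. For
$i=m$, (b) says that the label $\Lang(u_m)$ of $l_m$ is $\Lang(w)$, a
contradiction. It remains to carry out step~$i$. Write $u=u_{i-1}$ and
$\rho=\rho_{i-1}$.

\ipar{Lifts are among the words checked.}
Every $e\in\Vals(u)\cap\Dom(h)$ may stand for~$h(e)$. For $e\in\Ran(\rho)$ this
is immediate from~(a). Otherwise, $e$ and the values $\rho(x)$ with
$\mu_{i-1}(x)=h(e)$ are distinct members of $\{e_1,\ldots,e_{i-1}\}$, and they
account for distinct occurrences of $h(e)$ among $d_1,\ldots,d_{i-1}$. It follows
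that every lift of $w_{>i}$ will lie in $V(u\alpha_i(e_i))$.

\ipar{Reading a symbol.}
Let $g$ be the guard taken in step $i$ of the run. Put $d=\rho(x)$ if $g$ is
$p=x$, and $d=d_i$ otherwise. Then $h(d)=d_i$, so (b) gives
\begin{equation}\label{eq:lift}
\Lang(u\alpha_i(d)\,v)=\Lang(w)\quad\text{for every lift $v$ of $w_{>i}$.}
\end{equation}
If $u\alpha_i(d)\in U$, put $e_i=d$. If not, then $d\in\Vals(u)$ by transition
closedness, so $d$ may stand for~$d_i$. In this case let $e_i$ be a value $f$
outside $\Vals(u)\cup\Dom(h)$, and put $h(f)=d_i$. For each lift $v$ under the
extended map, $v[f:=d]$ is a lift under the old one. Since the New Transition
check fails, \eqref{eq:lift} yields
\[\Lang(u\alpha_i(f)\,v)=\Lang(u\alpha_i(d)\,v[f:=d])=\Lang(w).\]
In both cases $t=u\alpha_i(e_i)$ is in $U$, and $\Lang(tv)=\Lang(w)$ for every
lift $v$ of~$w_{>i}$.

The value $e_i$ satisfies $g$ under~$\rho$. If $g$ is $p=x$, then $e_i=\rho(x)$
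by transition closedness. If $g$ is the else-guard, then $e_i=\rho(x)$ for a
guarded $x$ would give $d_i=\mu_{i-1}(x)$ on applying $h$, which $g$ excludes.
So the step from $\st{l_{i-1},\rho}$ on $\alpha_i(e_i)$ takes the same transition
as the run. Its target $\st{l_i,\rho_i}$ therefore satisfies
$\Ran(\rho_i)\subseteq\Dom(h)$ and $h\circ\rho_i=\mu_i$. By
Lemma~\ref{lem:step}, $t$ fits this target.

\ipar{Returning to a short prefix.}
Since the New Location check fails, some short prefix $u_i$ fits
$\st{l_i,\rho_i}$ and satisfies~\eqref{eq:agree}. Both properties are preserved
by permutations that fix every value of~$t$. We may thus assume that the values
of $u_i$ outside $t$ are also outside $\Dom(h)$. This gives (a), and
\eqref{eq:agree} now applies to every lift, which gives~(b). \qed
\end{proof}

The theorem now follows by counting.

\begin{proof}[of Theorem~\ref{thm:main}]
\emph{Number of EQs.}
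A prefix $t$ is expanded only if it is equivalent to no short prefix. For
location closedness this follows from Lemma~\ref{lem:sep}. For the New Location
check, a short prefix $u'\equiv t$ would fit $q$ by Lemma~\ref{lem:sep} and would
satisfy~\eqref{eq:agree}. So at most $n$ short prefixes are ever stored. The
$k$th has length less than $k$, so $U$ is bounded as well. By
Lemma~\ref{lem:progress}, each counterexample adds either a short prefix other
than $\epsilon$ or an extension of a short prefix by one of its own values. There
are at most $n-1$ of the former and $|\Sigma|\,n(n-1)/2$ of the latter. One more
EQ confirms the result.

\ipar{Termination.}
Suppose that an execution is infinite. From some point on, $U$ and $S_p$ are
constant, so only the two consistency properties are repaired. The partition of
$U$ into leaves only becomes finer. The number of registers in the leaf of a
prefix only grows, and is bounded by the length of that prefix. So both
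eventually become constant too. After that, $\mathit{Refine}$ gives a leaf a
single child, with the same prefixes and registers. The valuations under which a
stored prefix matches its leaf then form a finite set that can only shrink, and
the guarded registers of its leaf form bounded sets that can only grow.

Each repair of guard consistency adds a guarded register. Each repair of state
consistency removes a valuation: the test $\alpha(d)v$ has different outcomes
after $u$ and $u'$, so by (M2) they cannot both match the child under~$\rho$.
Hence only finitely many repairs remain, a contradiction. Every operation uses
finitely many MQs, and the last EQ certifies that $\hypo$ accepts~$\Lang$.

\ipar{Minimality.}
Every leaf contains a short prefix, so $\hypo$ has at most $n$ locations. Now
take a complete, deterministic, non-repeating RA for~$\Lang$. If $u$ and $u'$
reach the same location, some permutation maps the valuation reached by $u'$ to
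that reached by $u$, as both are injective. A copy of $u'$ then reaches the same
state as $u$, so the two words are equivalent. This RA therefore has at least $n$
locations.

Finally, suppose that all registers are guarded. The assignments of $\hypo$ never
use the same source twice. They use $p$ only under an else-guard, where $p$
differs from every register. So all reachable valuations are injective, and
exactly one guard holds at each step. \qed
\end{proof}

\section{Proofs of Propositions~\ref{prop:loop} and~\ref{prop:min}}
\label{app:examples}

In the first proof, the rules and the register names are those of Algorithms~1--3
and Definition~3 of~\cite{Source}. In particular, $x_j$ holds the $j$th value of
a prefix.

\begin{proof}[of Proposition~\ref{prop:loop}]
The classes of $\Lang_2$ are those of $\epsilon$, $0$, $01$, and $00$, under
either definition of equivalence. The first hypothesis rejects every word. Answer
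it with~$00$. The analysis expands $0$, which adds $01$ and leaves the hypothesis
unchanged. Answer with $00$ again. Now $00$ is sifted into a new accepting leaf
and is expanded. Rule transition(a) then refines the rejecting leaf by
$\acta(p_1|\unmapped(p_1))$. The leaves become
\[N_0=\{\epsilon\},\qquad N_1=\{0,\,01\},\qquad N_2=\{00,\,001\},\]
with representatives $\epsilon$, $0$, and~$00$. The else-transition of $N_1$
comes from $01$ and stores the input. The hypothesis thus accepts the words with
two equal adjacent values, and it is wrong on~$0121$.

We claim that the hypothesis never changes again, whatever prefixes are later
added or expanded. All accepted words sift to $N_2$, and so do their extensions.
A nonempty rejected word $u$ has exactly one value $d$ for which $u\acta(d)$ is
accepted. This value is in $x_1$ if $|u|=1$ and in $x_2$ otherwise. So $u$ sifts
to $N_1$, its extension by $d$ sifts to $N_2$, and all its other extensions sift
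to~$N_1$. Hence no leaf is created, and neither location consistency nor
transition(a) applies.

Transition(b) does not apply, because $N_2$ has no registers and all words of
length at least two in $N_1$ have the same SDT. Register closedness holds,
because the register of $u\acta(d)$, if there is one, is $x_{|u|+1}$ or is
already the register of~$u$. Register consistency holds, because no leaf has two
registers. So $\mathit{Refine}$ is never called again. The hypothesis is built
from the same three representatives forever, and every EQ fails. \qed
\end{proof}

The second proof uses the fact that a hypothesis never assigns one source to two
registers, although the definition of an RA allows this.

\begin{proof}[of Proposition~\ref{prop:min}]
Take the language of all words
\[\acta(d)\actb(d),\qquad \acta(d)\actc(d),\qquad
\actb(d)\actb(e)\actb(d),\qquad \actb(d)\actb(e)\actc(e)\]
with $d,e\in\mathcal D$. Its words have bounded length, so its index is finite.
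It is accepted by the following RA with initial location~$l_0$. From $l_0$,
action $\actb$ leads to $l_1$ with $x:=p$, and action $\acta$ leads to $l_2$ with
$x,y:=p,p$. From $l_1$, action $\actb$ leads to $l_2$ with $x,y:=x,p$. From
$l_2$, action $\actb$ with guard $p=x$ and action $\actc$ with guard $p=y$ lead
to the only accepting location~$l_3$. All other inputs lead to a sink.

Now consider a hypothesis that accepts the language. Each step adds at most one
register. So each of $\epsilon$, $\actb(0)$, $\acta(0)$, and $\actc(0)$ has a
unique run, which ends in a location with at most one register. From such a
location, the set of lengths of accepted continuations does not depend on the
valuation. For the four words these sets are $\{2,3\}$, $\{2\}$, $\{1\}$, and
$\emptyset$, so their locations are distinct. The word $\actb(0)\actb(1)$ also
has a unique run. Its accepted continuations are exactly $\actb(0)$ and
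$\actc(1)$, so its location stores both values and is a fifth one. All five
locations are rejecting, and an accepting location makes six. \qed
\end{proof}

\end{document}
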